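# Smooth Diffeomorphic Lifts of Orbit-Preserving Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffeomorphic neural operator advances a scalar field by composing it with a field-dependent diffeomorphism. It can therefore only reproduce dynamics which keep each field in its orbit under the diffeomorphism group. We show that, for smooth dynamics on a closed manifold, this is the only restriction. Every smooth orbit-preserving evolution has an exact lift which is smooth on the whole field space, even at fields with arbitrarily degenerate critical points. The same holds for a single smooth operator with a smooth inverse. When the first Betti number vanishes, both statements hold for the volume-preserving group. On any closed manifold, a smooth equation conserving the volumes cut out by level sets is an incompressible transport equation plus a Burgers-type term along the harmonic vector fields. These are infinite-dimensional counterparts of Dixmier's theorem on vector fields tangent to adjoint orbits. They yield uniform approximation, in every $C^k$ norm, by exactly structure-preserving neural operators.

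## 1 Introduction

Learned models of fluid motion are increasingly designed to satisfy physical constraints by construction. Such a design raises a question of completeness: does the architecture reach every dynamical system obeying the constraint, or does it impose further, hidden assumptions?

We study this question for the diffeomorphic neural operators of Taylor, Bihlo and Nave [1], which build on the characteristic mapping method [2]. An evolution operator is there modelled as

$$\Phi(u)=u\circ\mathcal K(u), \tag{1}$$

where the *lifting operator* $\mathcal K$ takes values in the diffeomorphism group of the domain. Conservation of the extrema and critical values of $u$ is built into (1). We ask whether these conservation laws in turn force the form (1), with a lift as regular as the dynamics.

### 1.1 Orbit-preserving operators

In [1] the lift is defined by a registration problem. Since the stabilizers of the fields are not all conjugate, the authors do not pursue a continuous choice of minimizer. They construct a measurable one, and their approximation results hold in mean square [1, Lemma 3, Theorem 4, Corollary 5]. We drop the minimality requirement and ask for an exact, smooth lift.

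**Vector Fields Tangent to Orbits.** The finite-dimensional model is a theorem of Dixmier [3]: a polynomial vector field on a complex semisimple Lie algebra which is tangent to the adjoint orbits equals $[A(x),x]$ with $A$ polynomial. This property has been studied for other finite-dimensional representations, including in the smooth category [4, 5]. Replacing the Lie algebra by the Poisson algebra of the sphere, the corresponding statement would be that every equation which only rearranges vorticity has a stream function depending smoothly on the vorticity. We know of no earlier result of this kind.

**Level Set Invariants.** Izosimov, Khesin and Mousavi [6] classified the orbits of simple Morse functions under area-preserving diffeomorphisms by measured Reeb graphs. The associated linear equation $\{\psi,u\}=f$ is understood at nondegenerate singularities [7, 8] and in holomorphic settings [9]. All of these results restrict the singularities of $u$. A global lift must also deal with constant fields, plateaus and flat critical points, near which the level sets have unbounded complexity.

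### 1.2 Contributions

We prove that smooth orbit-preserving dynamics lift smoothly and globally (Theorem 6). For the full diffeomorphism group this follows from a short division argument and a scaling homotopy. The volume-preserving case is the main work. It rests on a normal form for generators (Theorem 3) and on a solvability criterion for $v\cdot\nabla u=f$, $\operatorname{div}v=0$, which assumes nothing about the singularities of $u$ (Theorem 4). For analytic generators the hypotheses reduce to conservation of the supremum norm, or of the moments $\int u^n$ (Theorem 8).

**Organization.** Section 2 fixes the setting and states the problem. Section 3 gives the results, and Section 4 gives examples which delimit them. Section 5 discusses what remains open. Proofs are in Appendix A.

## 2 Background and Motivation

### 2.1 Smooth Operators

Let $(M,g)$ be a closed connected Riemannian manifold of dimension $d\ge2$, with Riemannian measure $\mu$. Let $U=C^\infty(M,\mathbb R)$, and let $\mathfrak X$ and $\mathfrak X_\mu$ be the spaces of smooth and of smooth divergence-free vector fields, all with their Fréchet topologies. Let $h_1,\dots,h_b$ be a basis of the vector fields dual to harmonic one-forms, so that $b$ is the first Betti number.

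A map between Fréchet spaces is *smooth* if its iterated directional derivatives exist and are jointly continuous. For the spaces used here there is an equivalent test [10]: a map $A$ into $U$ or $\mathfrak X$ is smooth if and only if $(q,x)\mapsto A(p_q)(x)$ is smooth for every smooth finite-dimensional family $q\mapsto p_q$. The same test defines smooth maps into $\mathrm{Diff}(M)$. Operators built from pseudodifferential operators and smooth pointwise nonlinearities are smooth on $U$, regardless of how many derivatives they lose.

A *smooth evolution* is a smooth map $\Phi:[0,\infty)\times U\to U$ with $\Phi_0=\mathrm{id}$ and $\Phi_{t+s}=\Phi_s\circ\Phi_t$. Its *generator* is $F(u)=\partial_t\Phi_t(u)|_{t=0}$.

### 2.2 The Lifting Problem

Let $G$ be $\mathrm{Diff}(M)$ or its volume-preserving subgroup $\mathrm{Diff}_\mu(M)$, and put $\mathcal O_u^G=\{u\circ\varphi:\varphi\in G\}$.

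**Problem 1.** Given that $\Phi(u)\in\mathcal O^G_u$ for each $u\in U$, find a smooth $\mathcal K:U\to G$ satisfying (1).

A *cell* of $u$ at level $c$ is a connected component $D$ of $M\setminus u^{-1}(c)$, where $c$ is a regular value. For $f\in U$ put

$$I_D(u,f)=\int_{\partial D}\frac{f}{|\nabla u|}\,dS .$$

Up to sign, this is the rate of change of $\mu(D)$ when $u$ changes at rate $f$. The divergence theorem gives

$$I_D(u,v\cdot\nabla u)=\pm\int_D\operatorname{div}v\,d\mu . \tag{2}$$

We consider three conditions on a smooth map $F:U\to U$, each required for all $u\in U$.

- **(C)** $F(u)(x)=0$ whenever $\nabla u(x)=0$.
- **(M)** $\int_Mu^nF(u)\,d\mu=0$ for all integers $n\ge0$.
- **(V)** $I_D(u,F(u))=0$ for every cell $D$ of $u$.

They express the conservation of critical values, of moments, and of cell volumes.

**Lemma 1.**

(a) (V) implies (M), and (M) implies (C).

(b) Suppose that every $F(u)$ is the initial velocity of a smooth path in $U$ which starts at $u$ and stays in $\mathcal O_u^G$. Then (C) holds if $G=\mathrm{Diff}(M)$, and (V) holds if $G=\mathrm{Diff}_\mu(M)$.

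The obvious velocity field for $F$ is $F(u)\nabla u/|\nabla u|^2$. It can be singular at critical points and is generally compressible. In two dimensions one can instead integrate $F(u)/|\nabla u|$ along level curves to obtain a stream function, but the lengths of these curves are not locally bounded on $U$.

## 3 Diffeomorphic Lifting Operators

### 3.1 Velocity Fields

The first observation is that $\nabla u(x)$, however degenerate as a function of $x$, is a submersion as a function of $u$. Hadamard's division lemma can therefore be applied in the field variable. Fix a cutoff $\chi$ which equals one near zero and is supported below the injectivity radius. For $\xi\in T_xM$ set

$$\ell_\xi(y)=\chi(\operatorname{dist}(x,y))\,g(\xi,\exp_x^{-1}y),$$

so that $\nabla\ell_\xi(x)=\xi$.

**Lemma 2.** A smooth $F:U\to U$ satisfies (C) if and only if $F(u)=v(u)\cdot\nabla u$ for a smooth $v:U\to\mathfrak X$. One may take

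$$g(v(u)(x),\xi)=\int_0^1DF\big(u-s\ell_{\nabla u(x)}\big)[\ell_\xi](x)\,ds . \tag{3}$$

The incompressible counterpart is our central result.

**Theorem 3.** A smooth $F:U\to U$ satisfies (V) if and only if there are smooth maps $v:U\to\mathfrak X_\mu$ and $a_k:U\times\mathbb R\to\mathbb R$ such that

$$F(u)(x)=\Big(v(u)(x)+\sum_{k=1}^ba_k\big(u,u(x)\big)\,h_k(x)\Big)\cdot\nabla u(x). \tag{4}$$

If $F$ depends smoothly on a further real parameter, then $v$ and $a_k$ can be chosen to do so as well.

When $b=0$, the equations conserving cell volumes are thus exactly the incompressible active scalar equations. On $S^2$ they read $\partial_tu=\{\psi(u),u\}$ with $\psi:U\to U$ smooth.

**Repeated Division.** If $F$ satisfies (V) and $F=v_0\cdot\nabla u$, then $\operatorname{div}v_0$ again satisfies (V), so it can be divided in turn. This produces an infinite sequence of vector fields, a smooth version of the repeated Gelfand–Leray derivative [11]. Theorem 3 then follows from the next statement.

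**Theorem 4.** Let $P$ be $\mathbb R^m$ or $\mathbb R^m\times U$, with $m\geq0$. Let $p\mapsto u_p\in U$ and $v_j:P\to\mathfrak X$, $j\ge0$, be smooth. Suppose that

$$\operatorname{div}v_j(p)=v_{j+1}(p)\cdot\nabla u_p,\qquad \int_D\operatorname{div}v_0(p)\,d\mu=0 \tag{5}$$

for all $j$, all $p$ and all cells $D$ of $u_p$. Then there are smooth maps $v:P\to\mathfrak X_\mu$ and $a_k:P\times\mathbb R\to\mathbb R$ with

$$v_0(p)\cdot\nabla u_p=\Big(v(p)+\sum_ka_k(p,u_p(\cdot))h_k\Big)\cdot\nabla u_p .$$

The proof never integrates along a level set. We extend $v_0$ to a family of fields indexed by the level $c$, with divergence vanishing to infinite order on $\{u=c\}$. We then split this divergence into rapidly decaying pieces, each supported at a definite distance from $\{u=c\}$. Every piece can be removed at polynomial cost by routing mass along a graph.

Taking $P$ to be a point gives a criterion for a single, arbitrary smooth function.

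**Corollary 5.** Let $b=0$ and $u,f\in U$. The equation $v\cdot\nabla u=f$ has a solution $v\in\mathfrak X_\mu$ if and only if both of the following hold: $I_D(u,f)=0$ for all cells, and there are $v_j\in\mathfrak X$ with $f=v_0\cdot\nabla u$ and $\operatorname{div}v_j=v_{j+1}\cdot\nabla u$ for all $j\ge0$.

### 3.2 Lifting Operators

**Theorem 6.** Let $G=\mathrm{Diff}(M)$, or let $G=\mathrm{Diff}_\mu(M)$ and $b=0$.

(a) For a smooth evolution $\Phi$, the following are equivalent.

1. $\Phi_t(u)\in\mathcal O_u^G$ for all $t$ and $u$.
2. The generator satisfies (C) if $G=\mathrm{Diff}(M)$, or (V) if $G=\mathrm{Diff}_\mu(M)$.
3. There is a smooth $\mathcal K:[0,\infty)\times U\to G$ with $\mathcal K_0=\mathrm{id}$ and

$$\Phi_t(u)=u\circ\mathcal K_t(u),\qquad \mathcal K_{t+s}(u)=\mathcal K_t(u)\circ\mathcal K_s(\Phi_t(u)). \tag{6}$$

(b) Let $\Phi:U\to U$ be a smooth bijection with smooth inverse. If $\Phi(u)\in\mathcal O_u^G$ for all $u$, then $\Phi(u)=u\circ\mathcal K(u)$ for a smooth $\mathcal K:U\to G$.

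The second identity in (6) says that the composition scheme of [1, Section 3.1] is exact for this lift, for any choice of time steps. Part (b) is a nonlinear Banach–Stone theorem, and it does not assume that $\Phi$ belongs to a flow.

**Uniform Approximation.** Let $\mathcal E_n:U\to\mathbb R^n$ return the first $n$ coefficients in a Laplace eigenbasis. We use a decoder $\mathcal D_n:\mathbb R^{n(n+1)}\to G$ given by a flow map; it is specified in the proof and does not depend on $\Phi$.

**Corollary 7.** Let $\Phi$ satisfy the conditions of Theorem 6(a), and let $\Delta t>0$. There are neural networks $\mathcal N_n$ such that the operators $\Phi^{(n)}(u)=u\circ(\mathcal D_n\mathcal N_n\mathcal E_n(u))$ satisfy

$$\lim_{n\to\infty}\ \sup_{u\in K}\big\|(\Phi^{(n)})^{\circ j}(u)-\Phi_{j\Delta t}(u)\big\|_{C^k}=0$$

for every compact $K\subset U$ and all $j,k\geq0$.

Compared with [1, Corollary 5], we assume smoothness rather than continuity. In return the convergence is uniform, holds for all derivatives, and can be achieved with exactly volume-preserving maps.

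### 3.3 Analytic Generators

Call a smooth $F$ *analytic* if $s\mapsto F(u+sw)\in C^0(M)$ is real-analytic on $\mathbb R$ for all $u,w\in U$. Call a smooth map a *polynomial* of degree at most $n$ if its derivative of order $n+1$ vanishes.

**Theorem 8.** Let $F$ be analytic.

(a) If $F$ generates a smooth evolution which conserves $\|u\|_\infty$, then $F$ satisfies (C).

(b) If $F$ satisfies (M), then it satisfies (V).

(c) If $F$ is a polynomial of degree at most $n$ satisfying (M), then (4) holds with polynomials $v,a_k$ of degree at most $n-1$. If moreover $F$ generates a smooth evolution preserving the $\mathrm{Diff}_\mu(M)$-orbits, one may take $a_k=0$. In that case (6) holds with $G=\mathrm{Diff}_\mu(M)$, for any value of $b$.

Thus, for an analytic generator, conservation of the single quantity $\|u\|_\infty$ already forces the form (1). Taking quadratic parts in (c), every homogeneous quadratic equation which conserves all moments is

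$$\partial_tu=(Tu)\cdot\nabla u+u\,h\cdot\nabla u,$$

with $T:U\to\mathfrak X_\mu$ continuous and linear, and $h$ harmonic.

## 4 Examples

### 4.1 The harmonic term is needed

A nonzero harmonic field $h$ has nonzero flux through some closed connected two-sided hypersurface $S$. Indeed, integral classes span $H^1(M,\mathbb R)$, so $\int h\cdot\nabla\vartheta\,d\mu\neq0$ for some smooth $\vartheta:M\to\mathbb R/\mathbb Z$. By the coarea formula, this integral is the flux of $h$ through a regular fibre of $\vartheta$.

The Burgers generator $F(u)=u\,h\cdot\nabla u$ satisfies (V) by Theorem 3. Let $u$ equal the signed distance to $S$ near $S$. If $F(u)=v\cdot\nabla u$, then the flux of $v$ through the parallel hypersurface $\{u=c\}$ is $c$ times the flux of $h$ through $S$. This depends on $c$, so $v$ is not divergence-free. Hence (V) characterizes incompressible transport exactly when $b=0$.

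### 4.2 Lipschitz continuity is not enough

Let $M=(\mathbb R/2\pi\mathbb Z)^d$ and $s\geq0$, and write $\bar u$ for the mean of $u$. Set

$$a(u)=\frac{\|u-\bar u\|_{L^2}^2}{\|u-\bar u\|_{H^{s+1}}^2},\qquad \Phi_t(u)=u(\cdot+t\,a(u)e_1),$$

with $a=0$ on constants. This is a continuous flow preserving the $\mathrm{Diff}_\mu(M)$-orbits. Its generator $a(u)\partial_1u$ is globally Lipschitz from $H^{s+1}$ to $H^s$, since its derivative is bounded off the constants. It therefore meets the standing assumption on generators in [1].

Suppose that $\Phi_t$, with $0<t\le1$, has a lift $\mathcal K$ which is continuous at zero. By homogeneity,

$$\Phi_t(u)=u\circ\mathcal K(\lambda u)\longrightarrow u\circ\mathcal K(0)\qquad(\lambda\to0).$$

Testing on $\cos nx_1$ and $\sin nx_1$ shows that the first coordinate of $\mathcal K(0)(x)$ is $x_1+t(1+n^2)^{-s-1}$ modulo $2\pi/n$. The cases $n=1$ and $n=2$ are incompatible.

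### 4.3 Invertibility cannot be dropped

On the same torus let $\varphi_a(x)=x+a\sin(x_1)e_1$, and put $\Phi(u)=u\circ\varphi_{a(u)}$ with $a(u)=\exp(-\|u\|_{L^2}^2)$. This operator is smooth. It preserves orbits, because $\varphi_a$ is a diffeomorphism for $0\le a<1$ and $\Phi(0)=0$. The scaling argument above shows that a continuous lift would have $\mathcal K(0)=\varphi_1$, which is not a diffeomorphism.

## 5 Conclusion

For smooth scalar dynamics, the ansatz (1) is equivalent to the conservation of critical values. The changing stabilizers do not obstruct an exact smooth lift. When $b=0$, incompressible lifts correspond in the same way to the conservation of cell volumes.

**Extensions.** If $F$ commutes with a compact group $\Gamma$ of isometries, one may replace $v(u)$ by the average of $\gamma_*v(u\circ\gamma)$ over $\gamma\in\Gamma$. This is again a velocity for $F$, divergence-free if $v$ was, and it produces an equivariant lift in (6).

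**Outlook.** One case of Problem 1 for evolutions remains open. When $b>0$, we do not know whether every smooth evolution preserving the $\mathrm{Diff}_\mu(M)$-orbits has a smooth volume-preserving lift. We have proved this for polynomial generators. For general generators we obtain a lift to $\mathrm{Diff}(M)$ and the normal form (4). We also give no approximation rates, and we do not claim that our lifts minimize the registration energy of [1].

## A Proofs for Sections 2 and 3

### A.1 Section 2.2

*Proof (of Lemma 1).* Call a Morse function *simple* if its critical values are distinct. Any pair $(u,x)$ with $\nabla u(x)=0$ is a limit of such pairs with $u$ simple Morse. To see this, first perturb $u$ so that $x$ is a nondegenerate critical point. This critical point then persists under a further small perturbation to a simple Morse function. By continuity, it suffices to verify (C) for simple Morse functions.

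(a) Assume (V), and let $u$ be Morse. Summing over the cells in $\{u>c\}$ gives

$$\int_{u=c}\frac{F(u)}{|\nabla u|}\,dS=0\qquad\text{for every regular value }c. \tag{7}$$

The coarea formula gives (M) for this $u$, and density gives it for all $u$.

Now assume (M). By the Weierstrass theorem, $\int f(u)F(u)\,d\mu=0$ for every continuous $f$. We note for later use that this implies (7) for every $u$, by localizing $f$ near $c$. If $u$ is simple Morse with critical points $x_i$, stationary phase gives

$$0=\lambda^{d/2}\int e^{\mathrm i\lambda u}F(u)\,d\mu=\sum_ic_i\,F(u)(x_i)\,e^{\mathrm i\lambda u(x_i)}+O(\lambda^{-1})$$

as $\lambda\to+\infty$, with constants $c_i\ne0$. The frequencies are distinct, so each $F(u)(x_i)$ vanishes.

(b) Let $w_\tau$ be the path. A nondegenerate critical point $x$ of $u$ continues to critical points $x_\tau$ of $w_\tau$. The continuous function $w_\tau(x_\tau)$ takes values in the set of critical values of $u$, which is null by Sard's theorem. It is therefore constant, and its derivative $F(u)(x)$ vanishes.

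Similarly, a cell $D$ continues to cells $D_\tau$ of $w_\tau$ at the same level. If $G=\mathrm{Diff}_\mu(M)$, then $\mu(D_\tau)$ belongs to the finite set of volumes of cells of $u$ at that level. It is therefore constant, and its derivative $\pm I_D(u,F(u))$ vanishes. ∎

### A.2 Section 3.1

*Proof (of Lemma 2).* Sufficiency is clear. Assume (C). The right side of (3) is linear in $\xi$. Along any smooth family $u_q$ it is smooth in $(q,\xi)$, with $\xi$ ranging over $TM$. It therefore defines a smooth map $v$. Taking $\xi=\nabla u(x)$ gives

$$v(u)(x)\cdot\nabla u(x)=F(u)(x)-F(u-\ell_{\nabla u(x)})(x).$$

The last term vanishes, because $x$ is a critical point of $u-\ell_{\nabla u(x)}$. Formula (3) also preserves smooth dependence on additional parameters. ∎

Theorem 4 requires two auxiliary lemmas. The first is Borel's lemma with parameters in $U$. It can fail for general Fréchet parameter spaces, and the proof uses the smoothing operators on $U$. Its linear version follows from the Vogt–Wagner splitting theorem [12].

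**Lemma 9.** Let $P$ be as in Theorem 4, and let $v_j:P\to\mathfrak X$, $j\geq0$, be smooth. There is a smooth $V:P\times\mathbb R\to\mathfrak X$ with $\partial_t^jV(p,0)=v_j(p)$ for all $j$.

*Proof.* It suffices to treat $P=\mathbb R^m\times U$. Put

$$\|(y,u)\|_k^2=|y|^2+\|(1-\Delta)^{k/2}u\|^2_{L^2}.$$

Choose $\sigma\in C_c^\infty((-1,1))$ with $0\le\sigma\le1$ and $\sigma=1$ on $[-\frac12,\frac12]$. Define

$$S_\tau(y,u)=\big(y,\sigma(\tau(1-\Delta)^{1/2})u\big),\qquad T^k_t=S_{|t|^{1/k}}\quad(k\ge1).$$

The map $(\tau,p)\mapsto S_\tau p$ is continuous. The spectral theorem gives

$$\|\partial_t^aT_t^kp\|_k\le C_{a,k}\,|t|^{-a-1}\|p\|_0,\qquad 0<|t|\le1 . \tag{8}$$

The difference $T_t^kp-p$ involves only frequencies at least $\frac12|t|^{-1/k}$. Hence it and all its $t$-derivatives are $O(|t|^N)$ in every norm, for every $N$, uniformly on bounded sets. So $(t,p)\mapsto T_t^kp$ is smooth, and $T_t^kp-p$ is flat at $t=0$.

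Fix $j$. By joint continuity and multilinearity, each point $p_0$ has a ball $\{\|p-p_0\|_k<r\}$, for some $k$, on which the derivatives of $v_j$ of order at most $j$ are bounded as multilinear maps from $(P,\|\cdot\|_k)$ to $C^j$. Associate to this ball the function $\zeta(p)=\sigma(\|p-p_0\|_k^2/r^2)$. Since $P$ is Lindelöf, we can select $\zeta_1,\zeta_2,\dots$ such that the interiors of the sets $\{\zeta_i=1\}$ cover $P$. Put

$$v_{ji}=\zeta_i\prod_{l<i}(1-\zeta_l)\;v_j .$$

Then $v_j=\sum_iv_{ji}$, and only finitely many terms are nonzero on any compact set. Each $v_{ji}$ satisfies the above derivative bounds on all of $P$, for some index $k=k_{ji}\geq1$.

For constants $\lambda_{ji}\ge1$ to be chosen, set

$$g_{ji}(p,t)=\frac{t^j}{j!}\,\sigma(\lambda_{ji}t)\,v_{ji}\big(T_t^{k_{ji}}p\big).$$

Consider a derivative of $g_{ji}$ of total order $l\le j$ in $(p,t)$, at a point with $\|p\|_0\le j$, in directions of $\|\cdot\|_0$-norm at most one. By (8) and the chain rule, its $C^j$ norm is at most $C_{ji}|t|^{j-2l}$, with $C_{ji}$ independent of $\lambda_{ji}$. It vanishes for $|t|\geq1/\lambda_{ji}$. Choose $\lambda_{ji}$ so large that these norms are at most $2^{-i-j}$ whenever $2l<j$.

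If $K\subset P$ is compact, so is $\{S_\tau p:p\in K,\ 0\le\tau\le1\}$. Thus $g_j=\sum_ig_{ji}$ is a locally finite sum along every finite-dimensional family. It is therefore smooth, and $g_j-t^jv_j/j!$ is flat at $t=0$. By the choice of $\lambda_{ji}$, the series $V=\sum_jg_j$ converges locally uniformly with all derivatives along every such family. Its Taylor coefficients at $t=0$ are as required. ∎

The second lemma solves the divergence equation above a level set, smoothly in the function defining that set. Decomposition along chains of balls is a standard technique for this equation; see [13]. To avoid discontinuous choices of chains we average over all of them, using the weights of a multilinear extension [14].

**Lemma 10.** For each $0<\epsilon\le1$ there is a smooth map $U\times U\ni(w,\rho)\mapsto R_\epsilon(w)\rho\in\mathfrak X$, linear in $\rho$, with the following properties.

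(i) Suppose that $\|\nabla w\|_\infty\le1$, that $\rho$ vanishes outside $\Omega=\{w>\epsilon\}$, and that $\rho$ has zero integral over each component of $\Omega$. Then $\operatorname{div}R_\epsilon(w)\rho=\rho$, and $R_\epsilon(w)\rho=0$ on $\{w\le0\}$.

(ii) For all $k,l\ge0$ there is $C=C(M,k,l)$ such that

$$\big\|D_w^lR_\epsilon(w)[w_1,\dots,w_l]\,\rho\big\|_{C^k}\le C\epsilon^{-C}\|\rho\|_{C^k}\prod_i\|w_i\|_\infty .$$

*Proof.* There are $\delta_0>0$ and $A\geq1$ with the following property. For $y\in M$ and $\delta\le\delta_0$, there is a linear right inverse $L_{y,\delta}$ of the divergence which takes mean-zero functions supported in $B(y,\delta)$ to fields supported in $B(y,A\delta)$, and which satisfies

$$\|L_{y,\delta}f\|_{C^k}\le C_k\delta^{-k}\|f\|_{C^k}.$$

This is the compactly supported Poincaré lemma on a cube, rescaled and applied to $\sqrt{\det g}\,f$ in normal coordinates.

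Put $\delta=\epsilon\min\{\delta_0/3,\,1/(12A)\}$. Take a maximal $\delta/2$-separated set $x_1,\dots,x_n$, so that $n\le C\delta^{-d}$. Take a partition of unity $\chi_i\geq0$ supported in the balls $B_i=B(x_i,\delta)$, with $\|\chi_i\|_{C^k}\le C_k\delta^{-k}$ and $\int\chi_i\ge\delta^d/C$. Put $\nu_i=\chi_i/\int\chi_i$. Call $i$ and $i'$ adjacent if $B_i\cap B_{i'}\neq\emptyset$, and in that case set $E_{ii'}=L_{x_i,3\delta}(\nu_i-\nu_{i'})$.

For each $S\subset\{1,\dots,n\}$, choose a root in each component of the graph induced on $S$. Join each $i\in S$ to its root $r(i)$ by a simple path in $S$. Let $E_i^S$ be the sum of the edge fields along this path, so that $\operatorname{div}E_i^S=\nu_i-\nu_{r(i)}$. None of these choices depends on $w$ or $\rho$.

Choose a smooth $\theta:\mathbb R\to[0,1]$ equal to zero on $(-\infty,\frac14]$ and to one on $[\frac12,\infty)$. Put

$$\theta_i=\theta(w(x_i)/\epsilon),\qquad \pi_S(w)=\prod_{i\in S}\theta_i\prod_{i\notin S}(1-\theta_i),\qquad m_i=\int\chi_i\rho\,d\mu .$$

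The weights $\pi_S$ are nonnegative and sum to one. Define

$$R_\epsilon(w)\rho=\sum_iL_{x_i,\delta}(\chi_i\rho-m_i\nu_i)+\sum_S\pi_S(w)\sum_{i\in S}m_iE_i^S . \tag{9}$$

*Proof of (ii).* The first sum, and each inner sum in the second, has $C^k$ norm at most $C\epsilon^{-C}\|\rho\|_{C^k}$, uniformly in $S$. The weights are affine in each $\theta_i$, and

$$\sum_S|\partial_{\theta_{i_1}}\cdots\partial_{\theta_{i_l}}\pi_S|\le2^l .$$

There are $n^l$ choices of indices, and each derivative of $\theta_i$ in $w$ costs a factor $C/\epsilon$. This gives (ii).

*Proof of (i).* Let $J=\{i:B_i\cap\Omega\ne\emptyset\}$. For $i\notin J$ we have $\chi_i\rho=0$. For $i\in J$ we have $w(x_i)>\epsilon/2$. Thus $\pi_S(w)\neq0$ implies

$$J\subset S\subset\{i:w(x_i)>\epsilon/4\}.$$

Since $3A\delta\le\epsilon/4$, all nonzero terms of (9) are supported in $\{w>0\}$.

Let $T$ be a component of such an $S$. At a point of $\Omega$, the indices with $\chi_i\ne0$ lie in $J$ and are mutually adjacent. So either all of them or none of them lie in $T$. The continuous function $\sum_{i\in T}\chi_i$ therefore takes only the values zero and one on $\Omega$, and it is constant on each component of $\Omega$. It follows that $\sum_{i\in T}m_i=0$. Hence

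$$\operatorname{div}\sum_{i\in S}m_iE_i^S=\sum_im_i\nu_i ,$$

and (9) has divergence $\rho$. ∎

*Proof (of Theorem 4).* Let $\Lambda(p)=1+C\|u_p\|_{H^s}^2$ with $s>d/2+1$, where $C$ is large enough that $\Lambda(p)\geq\|u_p\|_{C^1}$. Replacing $u_p$ by $u_p/\Lambda$ and $v_j$ by $\Lambda^jv_j$ preserves (5) and the form of the conclusion. We may thus assume that $|u_p|\le1$ and $|\nabla u_p|\le1$.

*Step 1: an extension with flat divergence.* Take $V$ from Lemma 9, and set

$$X(p,c)(x)=V(p,c-u_p(x))(x).$$

Then $X(p,c)=v_0(p)$ on $\{u_p=c\}$. Moreover $\operatorname{div}X(p,c)(x)=r(p,c-u_p(x))(x)$, where

$$r(p,t)=\operatorname{div}V(p,t)-\partial_tV(p,t)\cdot\nabla u_p .$$

By (5), $\partial_t^jr(p,0)=0$ for every $j$. So $r\mathbf 1_{t<0}$ and $r\mathbf 1_{t>0}$ are smooth. Consequently

$$\rho^\pm(p,c)=\mathbf 1_{\{\pm(u_p-c)>0\}}\operatorname{div}X(p,c)$$

are smooth maps $P\times\mathbb R\to U$ with sum $\operatorname{div}X$. For a cell $D$ at level $c$, the fields $X(p,c)$ and $v_0(p)$ agree on $\partial D$. The divergence theorem and (5) then give

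$$\int_D\rho^\pm(p,c)\,d\mu=0 . \tag{10}$$

*Step 2: removing the divergence.* By [15, Ch. VI, §3.2], there is a continuous, rapidly decreasing function $\omega$ on $[1,\infty)$ with

$$\int_1^\infty\omega(s)\,ds=1,\qquad\int_1^\infty s^l\omega(s)\,ds=0\quad(l\geq1).$$

We use it to form a one-sided decomposition in the level variable, in the manner of [16]:

$$A_j(p,c)=\int_1^\infty\omega(s)\,\rho^+(p,c+2^{-j}s)\,ds,\qquad \rho_0=A_0,\qquad \rho_j=A_j-A_{j-1}\quad(j\geq1).$$

Restrict to a finite-dimensional family $p_q$, with $(q,c)$ in a compact set. Since $\rho^+(p,c')=0$ for $c'\ge1$, every derivative of $\rho^+$ is bounded at all the arguments which occur. By Taylor's formula and the moment conditions, every derivative of $A_j-\rho^+$ in $(q,c,x)$ is $O(2^{-jN})$ for every $N$. The same is then true of $\rho_j$, and $\sum_j\rho_j=\rho^+$.

The function $\rho_j(p,c)$ is a superposition of functions $\rho^+(p,c')$ with $c'\geq c+2^{-j}$. It therefore vanishes outside $\Omega_j=\{u_p-c>2^{-j}\}$. For regular $c'$, each component of $\Omega_j$ meets $\{u_p>c'\}$ in a union of cells at level $c'$. By Sard's theorem and (10), $\rho_j(p,c)$ has zero integral over each component of $\Omega_j$. Define

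$$Y^+(p,c)=\sum_{j\ge0}R_{2^{-j}}(u_p-c)\,\rho_j(p,c).$$

The losses in Lemma 10(ii) are polynomial in $2^j$, so this series converges with all derivatives along every finite-dimensional family. Thus $Y^+$ is smooth. By Lemma 10(i), $\operatorname{div}Y^+=\rho^+$ and $Y^+=0$ on $\{u_p\le c\}$.

Reversing the signs of $u_p$ and $c$ gives a smooth $Y^-$ with $\operatorname{div}Y^-=\rho^-$ and $Y^-=0$ on $\{u_p\ge c\}$. Hence $Z=X-Y^+-Y^-$ is smooth and satisfies

$$\operatorname{div}Z(p,c)=0,\qquad Z(p,u_p(x))(x)=v_0(p)(x). \tag{11}$$

*Step 3: eliminating the level variable.* The Hodge decomposition gives

$$Z(p,c)=(d^*\beta(p,c))^\sharp+\sum_ka_k(p,c)h_k .$$

The two-form $\beta$ and the numbers $a_k$ are obtained from $Z$ by continuous linear operators, so they are smooth in $(p,c)$. Put

$$\gamma(p)(x)=\beta(p,u_p(x))(x),\qquad v(p)=(d^*\gamma(p))^\sharp .$$

Then $v$ is smooth and divergence-free. The chain rule gives

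$$d^*\gamma=\big(d^*\beta-\iota_{\nabla u_p}\partial_c\beta\big)\big|_{c=u_p(x)} .$$

The second term vanishes on $\nabla u_p$ by antisymmetry. Evaluating on $\nabla u_p$ and using (11) proves the theorem. ∎

*Proof (of Theorem 3).* Suppose that (4) holds, and let $D$ be a cell at level $c$. On $\partial D$ we have $F(u)=Z\cdot\nabla u$ for the divergence-free field $Z=v(u)+\sum_ka_k(u,c)h_k$. So (V) follows from (2).

Conversely, let $F_0=F$, and suppose inductively that $F_j$ is smooth and satisfies (V). Lemmas 1(a) and 2 give a smooth $v_j$ with $F_j(u)=v_j(u)\cdot\nabla u$. Put $F_{j+1}=\operatorname{div}v_j$. By (2),

$$\int_DF_{j+1}(u)\,d\mu=0$$

for every cell. A cell at level $c$ belongs to a smooth family of cells at nearby levels. Differentiating this identity with respect to the level gives $I_D(u,F_{j+1}(u))=0$. So $F_{j+1}$ satisfies (V), and the induction continues.

The resulting sequence satisfies (5). Theorem 4, with $P=U$ and $u_p=p$, gives (4). If $F$ depends on a real parameter, the same argument applies with $P=\mathbb R\times U$. ∎

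*Proof (of Corollary 5).* For necessity, take $v_0=v$ and $v_j=0$ for $j\geq1$, and use (2). For sufficiency, use (2) and Theorem 4 with $P$ a point. ∎

### A.3 Section 3.2

*Proof (of Theorem 6).* (a) Clearly 3 implies 1, and Lemma 1(b) shows that 1 implies 2. Assume 2. Lemma 2 or Theorem 3 gives a smooth velocity $v$ for the generator, divergence-free if $G=\mathrm{Diff}_\mu(M)$. Let $\eta_t(u)\in G$ solve

$$\partial_t\eta_t=-v(\Phi_t(u))\circ\eta_t,\qquad\eta_0=\mathrm{id}.$$

Since $\partial_t\Phi_t(u)=v(\Phi_t(u))\cdot\nabla\Phi_t(u)$, the function $\Phi_t(u)\circ\eta_t(u)$ is constant in $t$. Put $\mathcal K_t(u)=\eta_t(u)^{-1}$. Smooth dependence of flows on parameters shows that $\mathcal K$ is smooth. Uniqueness gives $\eta_{t+s}(u)=\eta_s(\Phi_t(u))\circ\eta_t(u)$. This proves (6).

(b) We use Moser's path method [17]. The orbit of zero is a point, so $\Phi(0)=0$. For $s\in\mathbb R$ define

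$$\Phi^s(u)=\int_0^1D\Phi(\tau su)[u]\,d\tau .$$

This is smooth in $(s,u)$, and it equals $\Phi(su)/s$ for $s\neq0$. The same construction applied to $\Phi^{-1}$ gives the inverse of $\Phi^s$ for $s\ne0$, and by continuity also for $s=0$. Hence

$$F_s=(\partial_s\Phi^s)\circ(\Phi^s)^{-1}$$

is jointly smooth.

For $s\ne0$ we have $\Phi^s(u)\in\mathcal O_u^G$. By Lemma 1(b), $F_s$ satisfies (C) or (V), according to $G$, for $s\neq0$. By continuity it does so for $s=0$ too. We obtain jointly smooth velocities $v_s$. Integrating them as in part (a) gives

$$\Phi(u)=\Phi^0(u)\circ\mathcal K'(u)$$

with $\mathcal K':U\to G$ smooth.

It remains to identify the linear bijection $\Phi^0=D\Phi(0)$ of $U$. As a limit of orbit-preserving maps, it fixes the constant function $1$ and preserves the supremum norm. It therefore extends to a surjective isometry of $C^0(M)$ fixing $1$. By the Banach–Stone theorem, $\Phi^0(u)=u\circ\varphi$ for a homeomorphism $\varphi$. Composition with $\varphi$ and with $\varphi^{-1}$ preserves $U$, so $\varphi$ is a diffeomorphism. If $G=\mathrm{Diff}_\mu(M)$, then $\Phi^0$ also preserves integrals, so $\varphi\in G$. Take $\mathcal K(u)=\varphi\circ\mathcal K'(u)$. ∎

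*Proof (of Corollary 7).* Put $W(s,u)=\Delta t\,v(\Phi_{s\Delta t}(u))$ for $0\le s\le1$, with $v$ as in the preceding proof. Let $Q_n$ denote projection onto the first $n$ Laplace eigenfunctions, and also onto the first $n$ eigenfields of the Hodge Laplacian. If $G=\mathrm{Diff}_\mu(M)$, we use only divergence-free eigenfields.

A vector in $\mathbb R^{n(n+1)}$ specifies a time-dependent field in the range of $Q_n$, piecewise linear in $s$ with nodes $l/n$. Let $\mathcal D_n$ send this vector to the inverse of the time-one flow of minus that field.

The nodal values $Q_nW(l/n,Q_nu)$ are continuous functions of $\mathcal E_n(u)$. By [18], a network $\mathcal N_n$ with a continuous nonpolynomial activation approximates their coefficients on the ball of radius $n$ so closely that the field changes by at most $1/n$ in $C^n$. Call the resulting field $W_n(s,u)$.

The projections are contractions in the spectral Sobolev norms and converge strongly to the identity. Thus $u_n\to u$ in $U$ implies $W_n(\cdot,u_n)\to W(\cdot,u)$ in $C([0,1],\mathfrak X)$. The flows and their inverses then converge in $C^\infty$, so

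$$\Phi^{(n)}(u_n)\to\Phi_{\Delta t}(u).$$

By induction on $j$, $(\Phi^{(n)})^{\circ j}(u_n)\to\Phi_{j\Delta t}(u)$. Since this holds for every convergent sequence $u_n$, the convergence is uniform on compact sets. ∎

### A.4 Section 3.3

*Proof (of Theorem 8).* (a) Suppose that $w>0$ has a unique maximum point $x$, and that it is nondegenerate. Then the derivative of $\|\Phi_t(w)\|_\infty$ at $t=0$ is $F(w)(x)$, so $F(w)(x)=0$.

Now let $\nabla u(x)=0$, and choose such a $w$ with its maximum at $x$. For small $|s|$, the function $w_s=(1-s)w+su$ is again positive, with a unique nondegenerate maximum at $x$. The analytic function $s\mapsto F(w_s)(x)$ thus vanishes near $s=0$, and hence at $s=1$.

(b) Let $D$ be a cell of $u$ at level $c$, with $\partial D\ne\emptyset$. Choose $w\in U$ which equals $u$ near $\partial D$ and satisfies $w^{-1}(c)=\partial D$. To construct it, keep $u$ on $\overline D$, and in an exterior collar interpolate to a constant on the other side of $c$.

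All the functions $w_s=(1-s)w+su$ equal $u$ near $\partial D$. For small $|s|$ we have $w_s^{-1}(c)=\partial D$, so (7) gives

$$\int_{\partial D}\frac{F(w_s)}{|\nabla u|}\,dS=0 .$$

The left side is analytic in $s$, so it also vanishes at $s=1$.

(c) By (b), $F$ satisfies (V). Formula (3) lowers the degree of a polynomial by at least one. In the proof of Theorem 3, $v_j$ therefore has degree at most $n-1-j$, and $v_j=0$ for $j\ge n$. The finite sum

$$Z(u,c)=\sum_{j<n}\frac{(c-u)^j}{j!}\,v_j(u)$$

satisfies (11), because its divergence telescopes to zero by (5). It has degree at most $n-1$ in $(u,c)$. Step 3 in the proof of Theorem 4 then yields polynomials $v$ and $a_k$ of degree at most $n-1$.

Suppose now that $F$ generates an evolution preserving the $\mathrm{Diff}_\mu(M)$-orbits. Put $H(u,c)=\sum_ka_k(u,c)h_k$. Let $S$ be a closed connected two-sided hypersurface, and let $q_S(u,c)$ be the flux of $H(u,c)$ through $S$. Choose $u_0\in U$ equal to the signed distance near $S$.

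For $u$ near $u_0$ and small regular values $c<c'$, the two levels bound a collar whose boundary components are isotopic to $S$. This collar is a component of $M\setminus u^{-1}(\{c,c'\})$, so its volume is conserved, by the argument of Lemma 1(b). By (4), the rate of change of this volume is $q_S(u,c)-q_S(u,c')$, since the two fluxes of $v(u)$ cancel.

By Sard's theorem and continuity, this polynomial in $(u,c,c')$ vanishes on a nonempty open set, and hence identically. As $S$ is arbitrary, the first paragraph of Section 4.1 shows that $H(u,c)=H(u,0)$. We may therefore absorb $H(u,0)$ into $v(u)$. The lift is then constructed as in the proof of Theorem 6(a). ∎
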